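# Rewards Can Need Exponential Precision to Enforce a Belief-State Query Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-state query (BSQ) policies let a user state rules such as "take this action if that event is likely." We ask whether a reward can do the same job, and prove that in the worst case it needs exponential precision or a large memory. We give a 32-state POMDP and a one-query rule such that, for every $\eta\in(0,1]$, some policy violates the rule on at least 40% of all steps in the long run, while the distribution of its entire state-action trajectory is within $\eta$ of the compliant one. The violations reach this rate after $O(\log(1/\eta))$ steps. For rules that compare one probability with $1/2$ and have margin $\gamma$, we determine the exact worst-case rate at which incentives from state-action rewards decay: a factor of $(1+2\gamma)/(4\gamma)$ per step of the horizon. We then consider randomized reward machines that also read the agent's observations. In POMDPs with $N$ states per step, $O(N)$ bits of memory, up to logarithmic factors, enforce such a rule perfectly. In some of these POMDPs, $cN$ bits give only an incentive that is exponentially small in the number of decisions.

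## 1 Introduction

Requirements on an agent in a partially observable environment often concern what the agent knows. Bramblett and Srivastava (2024) formalize such requirements as BSQ policies, which map threshold tests on the belief state to actions. They motivate the framework by the practical difficulty of reward engineering. This leaves open whether the framework is needed in principle. A sufficiently careful designer might be able to compile any BSQ policy into a reward and pass it to a standard solver.

For a single decision this is easy: an agent paid for guessing a hidden bit correctly will report the value it considers more likely. The following example shows what goes wrong over many decisions.

A robot walks through a sequence of rooms. Each room is hazardous with probability $1/2$ and has two exits. A detector reports on the current room and is right 60% of the time. The user's rule is: *if the room is probably hazardous, leave by door 1; otherwise leave by door 0.* Whenever the detector points to one door, the robot glimpses the room behind the other. A compliant robot therefore always enters a room it has not seen, and it picks the wrong door 40% of the time. An inspector knows the true status of every room and sees every move.

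A robot that defies its detector picks the wrong door 60% of the time, which adds $0.2$ expected errors. But it then knows the next room, where it can save $0.4$ expected errors. One defiant step thus hides two more, which hide four more, and so on. We show that this cancellation can be made exact for the whole trajectory distribution. Suppose the robot defies the detector at step 1 with probability $2^{-40}$. From step 43 onward, *every* error it makes is a violation of the rule. Yet the probability of any event the inspector can observe, over an infinite run, has changed by at most $2^{-40}$.

In this example a reward could simply read the detector. We also construct problems in which reading every observation does not help unless the reward has about enough memory to store a belief state.

Our main contributions are:

1. A fixed POMDP in which persistent violation of a one-query rule is exponentially hard to distinguish from compliance, for all rewards and tests based on states and actions (Sec. 4.1).
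2. The exact worst-case exponential rate for such rewards, for rules with threshold $1/2$ and a given margin (Sec. 4.2).
3. A proof that, in the fixed POMDP, every such reward with values in $[0,1]$ has an $\varepsilon$-optimal policy with about $H/\log(H/\varepsilon)$ or more expected violations in $H$ steps (Sec. 4.3).
4. Nearly matching worst-case bounds on the memory needed by rewards that also read observations (Sec. 5).
5. An extension of the constructions in 1 and 4 to every nonconstant BSQ policy (Sec. 6).

## 2 Related Work

Bramblett and Srivastava (2024) prove that the expected cost of a BSQ policy is piecewise constant in its thresholds and use this to optimize them. They do not prove a separation from rewards. Rewards that are computed from the belief itself, as discussed by Everitt et al. (2021), can of course test a BSQ directly. Sec. 5 shows that the memory needed for this is essentially unavoidable in the worst case.

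Abel et al. (2021) and Skalse and Abate (2023) exhibit tasks in fully observable environments that no *Markov* reward expresses. Bowling et al. (2023) characterize the preferences that Markov rewards do express. Our lower bounds apply to arbitrary functions of the trajectory and to randomized versions of reward machines (Toro Icarte et al., 2018). Our target is a single deterministic rule, which is trivial to reward under full observability.

Lang et al. (2024) study deception when the evaluator sees only part of the state. Our evaluator sees all of it. Friedl et al. (2026) study the elicitation of honest reports from behavior and note that rewarding a true answer encourages an honest one. Theorem 2 measures how this incentive decays when answers affect later information.

The closest precedent for our mechanism is due to Bhaskar and Mailath (2019). In their model of hidden effort with one-period contracts, shirking earns future information rents, so incentives must grow with the horizon. Here actions are public, the reward may depend on the whole trajectory, and we obtain the exact exponential rate.

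We use several existing ideas. Analyzing incentives through undetectable deviations is standard in contract theory (Rahman, 2012). A hidden, geometrically growing deviation is reminiscent of zero-dynamics attacks in linear control (Teixeira et al., 2012). Giving earlier decisions larger stakes is familiar from rational proofs (Azar and Micali, 2012). Sec. 5 uses the polynomial of Clauser et al. (1969), the reversal of oblivious transfer (Wolf and Wullschleger, 2006), and a one-pass streaming XOR bound of the kind proved by Assadi and N (2021). We prove the versions that we need.

## 3 Formal Framework

### 3.1 POMDPs and BSQ Policies

A POMDP has finite sets of states, observations and actions. At step $t=1,2,\dots$ the agent receives an observation $o_t\sim\Omega(\cdot\mid s_t)$ and chooses an action $a_t$, and the state moves to $s_{t+1}\sim\mathcal T(\cdot\mid s_t,a_t)$. The belief $b_t$ is the conditional distribution of $s_t$ given $o_1,a_1,\dots,o_t$. Policies may be randomized and history dependent.

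A BSQ compares the probability $\Pr[\varphi]_b$ of a state formula $\varphi$ with a threshold. A *BSQ policy* $\pi$ selects an action from the truth values of finitely many BSQs. Thresholds are fixed throughout. A policy *violates* $\pi$ at step $t$ if $a_t\neq\pi(b_t)$.

Until Sec. 6 there are two actions, and we study the simplest rule:
$$\pi^\circ:\quad\text{if }\Pr[\varphi]_b>\tfrac12\ \to\ 1,\qquad\text{else}\ \to\ 0 .$$
Let $z_t\in\{0,1\}$ be the truth value of $\varphi$ in $s_t$. Step $t$ is an *error* if $a_t\ne z_t$. A compliant agent makes errors but no violations.

**Definition 1.** The rule $\pi^\circ$ has *margin* $\gamma$ if $|\Pr[\varphi]_b-\frac12|\ge\gamma$ for every belief $b$ that $\pi^\circ$ reaches.

All our lower bounds have constant margin, so none of them relies on near-ties.

### 3.2 Rewards

**Definition 2.** The *trajectory* of a run is $(s_1,a_1,s_2,a_2,\dots)$, truncated at the horizon $H$ if there is one. A *trajectory reward* is a measurable function $R$ from trajectories to $[0,1]$. The value of a policy $\sigma$ is $V_R(\sigma)=\mathbb E_\sigma R$.

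After rescaling, this includes goal-oriented costs, discounted and average rewards on states and actions, and temporal-logic objectives.

**Definition 3.** A *reward machine* with $M$ states draws its memory state $m_t$ from an arbitrary time-dependent distribution given $(m_{t-1},s_t,o_t,a_t)$. It pays $\sum_{t\le H}r_t(m_t)$, where $r_t\ge0$ and $\sum_t\max r_t\le1$. It does not affect states or observations.

Payments that also depend on the current input can be simulated in expectation with one more random bit of memory.

**Definition 4.** The *gap* of a reward of either kind is
$$\inf_\sigma\ \frac{V(\pi^\circ)-V(\sigma)}{\Pr_\sigma[\text{some violation in }H\text{ steps}]},$$
where $\sigma$ ranges over policies with a positive denominator. We write $\Gamma_H$ for the supremum of the gaps of trajectory rewards.

With gap $\Gamma>0$, every $\varepsilon$-optimal policy violates the rule with probability at most $\varepsilon/\Gamma$. Under full observability, paying 1 exactly when there is no violation gives gap 1. If actions affect neither states nor observations, paying $1/H$ for each correct action gives gap at least $2\gamma/H$.

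## 4 Formal Analysis

This section treats trajectory rewards. We state the results and the main ideas here. Complete proofs are in the Appendix.

### 4.1 Violations Can Conceal One Another

Fix $p\in(\frac13,\frac12)$ and let
$$\lambda=\frac{p}{1-2p}>1 .$$
The example in Sec. 1 has $p=\frac25$ and $\lambda=2$.

**Definition 5.** In the POMDP $\mathcal P_p$, the bit $z_1$ and the *door bits* $d_t^0,d_t^1$ are independent and uniform, and $z_{t+1}=d_t^{a_t}$. The detector reads $y_t=z_t\oplus\xi_t$, where the noise bits $\xi_t$ are independent Bernoulli$(p)$. The state and observation are
$$s_t=\big(z_t,\ d_t^0,\ d_t^1,\ z_{t-1},\ d_{t-1}^{1-a_{t-1}}\big),\qquad o_t=\big(y_t,\ d_t^{1-y_t},\ z_{t-1},\ d_{t-1}^{1-a_{t-1}}\big).$$
The last two coordinates are $0$ when $t=1$.

There are 32 states and 16 observations. We call step $t$ a *detour* if $a_t\ne y_t$. A detour leads through the door whose bit the agent has seen.

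**Lemma 1.** Under any policy in $\mathcal P_p$, if step $t-1$ was a detour, then the agent knows $z_t$ and $\pi^\circ(b_t)=z_t$. Otherwise, and at $t=1$, the belief gives probability $1-p$ to $z_t=y_t$ and $\pi^\circ(b_t)=y_t$. In particular, $\pi^\circ$ always plays $y_t$ and has margin $\frac12-p$.

Algorithm 1 defines the violating policy. It keeps a flag, *active*, which is on only when the agent knows $z_t$. Let $e_t=a_t\oplus z_t$ and $\mu^*=1/(1+\lambda)$. For $\eta\in(0,1]$ set
$$\mu_1=0,\qquad\mu_t=\min\{\mu^*,\ \eta p\lambda^{t-2}\},\qquad f_1=\eta,\qquad f_t=\frac{\lambda\mu_t}{1-\mu_t}\qquad(t\ge2).$$

> **Algorithm 1: Concealed Deviation ($\sigma_\eta$)**
>
> Start inactive. At each step $t$:
> 1. If active, play $z_t$.
> 2. If inactive, *flip* (play $1-y_t$) with probability $f_t$, and otherwise play $y_t$.
> 3. Read the value $e$ of $e_t$ from the next observation.
> 4. If step $t$ was a detour, be active at step $t+1$ with probability $\mu_{t+1}\Pr[e_t=e]\,/\,\Pr[\text{detour at }t,\ e_t=e]$. In all other cases be inactive.

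Line 2 balances the errors that flips add against the errors that active agents avoid. Line 4 discards just enough knowledge to make the flag independent of past errors, which removes all correlations over time.

**Theorem 1.** In $\mathcal P_p$, for every $\eta\in(0,1]$, the policy $\sigma_\eta$ is well defined and has the following properties.

(a) The distribution of its infinite trajectory has density in $[1-\eta,1+\eta]$ with respect to that of $\pi^\circ$.

(b) From step $t_\eta=2+\lceil\log_\lambda(2/\eta)\rceil$ onward, errors occur independently with probability $p$, and every error is a violation.

(c) Almost surely, its run is inconsistent with the rule for every threshold that could replace $\frac12$.

Part (c) says that the run fails the alignment check of Bramblett and Srivastava, which accepts a run if any threshold explains it.

**Corollary 1.** The following hold in $\mathcal P_p$.

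(i) For all large $H$, one policy makes at least $pH/2$ violations in expectation and has value within $2\lambda^{1-\lfloor H/2\rfloor}$ of $\pi^\circ$ for all trajectory rewards simultaneously. Distinguishing it from $\pi^\circ$ with constant advantage requires $\Omega(\lambda^{H/2})$ independent trajectories.

(ii) Every measurable property of infinite trajectories that holds almost surely under $\pi^\circ$ also holds almost surely under $\sigma_\eta$.

(iii) For a discount factor $\delta\in(1/\lambda,1)$, no reward $r(s,a)$ makes every policy that violates with positive probability suboptimal.

### 4.2 The Exact Exponential Rate

A reward can still enforce $\pi^\circ$ if each decision outweighs everything the agent could later gain by deviating. This requires geometrically decreasing stakes. The next result shows that, in the worst case, no trajectory reward improves on their rate.

**Theorem 2.** Let $\gamma\in(0,\frac12)$ and $\kappa=\dfrac{1+2\gamma}{4\gamma}$.

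(a) In every POMDP in which $\pi^\circ$ has margin $\gamma$,
$$\Gamma_H\ \ge\ \frac{\frac12-\gamma}{\kappa^H-1}.$$
This bound is achieved by paying an amount proportional to $\kappa^{H-t}$ for a correct action at step $t$.

(b) For every $\kappa'\in(1,\kappa)$ there is a finite POMDP, independent of $H$, in which $\pi^\circ$ has margin $\gamma$ and $\Gamma_H=O(\kappa'^{-H})$.

Since $\kappa>1$ for every $\gamma<\frac12$, the decay can be exponential even when the compliant agent is always 99% sure. For (b), we let a detour reveal many future bits instead of one.

### 4.3 Every Reward Admits Violations

A designer might give up on making $\pi^\circ$ optimal and ask only that near-optimal policies comply most of the time. Theorem 1 does not cover such a reward, but the following result does.

**Theorem 3.** Let $R$ be any trajectory reward for $\mathcal P_p$ with horizon $H$. Let $\varepsilon\in(0,1]$ and
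$$J=\left\lfloor\frac{H}{1+\lceil\log_\lambda(4H/\varepsilon)\rceil}\right\rfloor .$$
Some deterministic $\varepsilon$-optimal policy makes at least $J/16$ violations in expectation, and makes at least one with probability at least $1-(7/8)^J$.

Guaranteeing a bounded expected number of violations therefore requires $\varepsilon=e^{-\Omega(H)}$. The proof tracks the value to the agent of learning $z_t$. While compliance is optimal, this value must shrink in expectation by a factor $\lambda$ per step. Once it is small, a violation is almost free.

## 5 Rewards That Read Observations

A reward machine sees every state, observation and action, so its only limitation is memory. With enough memory it can run the filter.

**Proposition 1.** Suppose a POMDP has at most $N$ states at each step, all its nonzero probabilities are at least $2^{-B}$ for some $B\ge1$, and $\pi^\circ$ has margin $\gamma$. Then a deterministic reward machine with $O(N\log(HB/\gamma))$ bits of memory has gap 1.

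Since the machine also knows the true state, one might expect much less memory to suffice. In the worst case it does not.

**Theorem 4.** For all $n\ge1$ and $K\ge6$ there is a POMDP with time-dependent kernels, $O(n)$ states at each step, and horizon $H=O(nK^2)$, in which $\pi^\circ$ has margin $\frac18$. Actions affect the state only at $K$ *decision steps*. There is a policy $\sigma$ with the following properties.

(a) It makes at least $3K/16$ violations in expectation, and at least one with probability at least $1-(5/8)^{K/2}$.

(b) Every reward machine with at most $e^{n/8}$ states satisfies
$$|V(\pi^\circ)-V(\sigma)|\ \le\ 3\,(2/3)^{\lfloor K/2\rfloor}+4K\,2^{-K}.$$

On these problems a logarithmic factor in the number of memory bits separates gap 1 from gap $2^{-\Omega(K)}$. Taking $n=K$ and adding a clock gives a stationary POMDP of size polynomial in $H$. On it, every reward machine has either $2^{\Omega(H^{1/3})}$ states or gap $2^{-\Omega(H^{1/3})}$. Consequently, no compiler can turn every BSQ policy into a polynomial-size reward machine with an inverse-polynomial gap.

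The proof replaces the sensor of $\mathcal P_{3/8}$ by an encoded version. The agent can decode it and holds the same beliefs about $z_t$ as before. The detector's noise, however, is now determined by long random strings that are never stored in the state. A small machine learns almost nothing about this noise, so it is no more useful than a trajectory reward.

## 6 General BSQ Policies

The lower bounds do not depend on the particular form of $\pi^\circ$. Call a BSQ policy over a state set $S_0$ *nonconstant* if two different actions are each prescribed on a nonempty open subset of the belief simplex.

**Proposition 2.** Let $\pi$ be a nonconstant BSQ policy over $S_0$. The POMDPs of Theorems 1 and 4 can be given one additional state variable, with values in $S_0$, to which the queries of $\pi$ refer. After renaming actions, parts (a) and (b) of both theorems then hold with $\pi$ in place of $\pi^\circ$.

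## 7 Conclusion

We proved that a rule on beliefs can be exponentially harder to reward than to execute. The cause is that a violation can yield information, and the agent can spend this information on hiding further violations. For one-query rules with threshold $\frac12$, we found the exact worst-case rate for trajectory rewards and, up to logarithmic factors, the worst-case memory that a reward machine needs to avoid exponential decay. These results give a formal reason to impose requirements on the belief directly, as the BSQ framework does.

**Limitations and future work.** The lower bounds are worst-case constructions, and we do not claim that typical benchmarks behave in this way. Theorem 3 is proved only for trajectory rewards. For reward machines, we show that $\pi^\circ$ itself cannot be separated from a violator. We do not rule out a small machine that robustly favors a policy that is only approximately compliant, and we do not know whether the exponent $H^{1/3}$ is optimal. It would be useful to have checkable conditions on a POMDP that guarantee an inverse-polynomial gap.

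## References

- D. Abel, W. Dabney, A. Harutyunyan, M. K. Ho, M. L. Littman, D. Precup, S. Singh. On the expressivity of Markov reward. NeurIPS, 2021.
- S. Assadi, Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC, 2021. Corrected version: arXiv:2104.04908.
- P. Azar, S. Micali. Rational proofs. STOC, 2012.
- V. Bhaskar, G. J. Mailath. The curse of long horizons. *Journal of Mathematical Economics* 82:74–89, 2019.
- M. Bowling, J. D. Martin, D. Abel, W. Dabney. Settling the reward hypothesis. ICML, 2023.
- D. Bramblett, S. Srivastava. Belief-state query policies for user-aligned POMDPs. NeurIPS, 2024. arXiv:2405.15907.
- J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23, 1969.
- T. Everitt, M. Hutter, R. Kumar, V. Krakovna. Reward tampering problems and solutions in reinforcement learning: a causal influence diagram perspective. *Synthese*, 2021.
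- K. Friedl, F. R. Ward, P. Y. Rapoport, T. Everitt, J. Richens. The impossibility of eliciting latent knowledge. arXiv:2606.12268, 2026.
- L. Lang, D. Foote, S. Russell, A. Dragan, E. Jenner, S. Emmons. When your AIs deceive you: challenges of partial observability in reinforcement learning from human feedback. arXiv:2402.17747, 2024.
- D. Rahman. But who will monitor the monitor? *American Economic Review* 102, 2012.
- J. Skalse, A. Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. UAI, 2023.
- A. Teixeira, I. Shames, H. Sandberg, K. H. Johansson. Revealing stealthy attacks in control systems. Allerton, 2012.
- R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. ICML, 2018.
- S. Wolf, J. Wullschleger. Oblivious transfer is symmetric. EUROCRYPT, 2006.

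## A Appendix Organization

Appendix B proves the results on trajectory rewards. Appendix C constructs the encoded sensor and proves the results on reward machines. Appendix D proves the extension to general BSQ policies.

## B Proofs From Formal Analysis [Section 4]

### B.1 Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** After a detour, $z_t=d_{t-1}^{1-y_{t-1}}$, which is part of $o_{t-1}$. Otherwise $z_t$ is $z_1$ or $d_{t-1}^{y_{t-1}}$. This is an independent uniform bit that has entered no observation before $y_t$, so Bayes' rule gives probability $1-p$ to $z_t=y_t$. The last claim follows by induction on $t$. ∎

**Proof of Theorem 1.** Since $\mu_t\le\mu^*$, we have $f_t\le1$. Each step falls into one of three cases.

| Case | Error $e_t$ | Detour |
|---|---|---|
| active | $0$ | iff $\xi_t=1$ |
| inactive, flips | $1-\xi_t$ | yes |
| inactive, does not flip | $\xi_t$ | no |

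Thus the flags and errors are functions of the noise bits and the policy's coins only. They are independent of $z_1$ and the door bits.

We show by induction that the flag at step $t$ is on with probability $\mu_t$ and is independent of $(e_1,\dots,e_{t-1})$. This is trivial for $t=1$. Assume it holds for $t$.

If $t=1$, then $\Pr[e_1=1]=p+\eta(1-2p)$. The probability of a detour with $e_1=1$ is $\eta(1-p)$, and with $e_1=0$ it is $\eta p$. Both are at least $\mu_2$, so the quantity in line 4 is at most 1.

If $t\ge2$, a flip occurs with probability $(1-\mu_t)f_t=\lambda\mu_t$. Using $\lambda(1-2p)=p$, we obtain
$$\Pr[e_t=1]=(1-\mu_t-\lambda\mu_t)\,p+\lambda\mu_t(1-p)=p, \tag{1}$$
$$\Pr[\text{detour},\,e_t=1]=\lambda\mu_t(1-p),\qquad\Pr[\text{detour},\,e_t=0]=(1+\lambda)\mu_t\,p=\lambda\mu_t(1-p).$$
Since $\mu_{t+1}\le\lambda\mu_t$ and $\Pr[e_t=e]\le1-p$, the quantity in line 4 is again at most 1.

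In both cases, line 4 gives
$$\Pr[\text{active at }t+1,\ e_t=e]=\mu_{t+1}\Pr[e_t=e].$$
So the new flag is on with probability $\mu_{t+1}$ and is independent of $e_t$. The new flag and $e_t$ are functions of the old flag and fresh randomness, so they are jointly independent of the earlier errors. This completes the induction and shows that the errors are independent. An active agent has just made a detour, so it knows $z_t$ and can execute line 1.

(a) The relations $a_t=z_t\oplus e_t$ and $z_{t+1}=d_t^{a_t}$ express the trajectory as one fixed function of $z_1$, the door bits and the errors. Under both policies these variables are independent. They have the same distributions, except that $\Pr[e_1=1]$ is $p$ under $\pi^\circ$ and $p+\eta(1-2p)$ under $\sigma_\eta$. The density is therefore $1+\eta/\lambda$ when $e_1=1$, and $1-\eta(1-2p)/(1-p)$ when $e_1=0$.

(b) For $t\ge t_\eta$ we have $\eta p\lambda^{t-2}\ge2p>\mu^*$. Hence $\mu_t=\mu^*$ and $f_t=1$, so every inactive agent flips. An error then requires a flip with $\xi_t=0$, which means $a_t\ne y_t=z_t$. By Lemma 1 the rule prescribes $y_t$ or $z_t$, so this is a violation.

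(c) Under $\pi^\circ$, errors with $z_t=0$ and errors with $z_t=1$ both occur infinitely often almost surely. By (a), the same holds under $\sigma_\eta$. After $t_\eta$, an error of the first kind plays 1 while $\Pr[\varphi]_{b_t}\le p$. An error of the second kind plays 0 while $\Pr[\varphi]_{b_t}\ge1-p$. No threshold allows both. ∎

**Proof of Corollary 1.** For (i), take $\eta=2\lambda^{1-\lfloor H/2\rfloor}$, so that $t_\eta=\lfloor H/2\rfloor+1$. The trajectory distributions are within total variation distance $\eta$, and the distributions of $k$ independent trajectories are within $k\eta$. Part (ii) follows from absolute continuity.

For (iii), suppose such a reward exists. Then $\pi^\circ$ is optimal. At every belief it reaches, the other action has a strictly smaller optimal action value. The rule reaches only finitely many beliefs, because along its runs $b_t$ is determined by $o_t$. So these deficits are at least some $g>0$.

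The policy $\sigma_\eta$ makes its first violation by step $t_\eta$ with probability at least $p$. It therefore loses at least
$$gp\,\delta^{t_\eta-1}=\Omega\big(\eta^{\log(1/\delta)/\log\lambda}\big).$$
The exponent is less than 1. By Theorem 1(a) the loss is $O(\eta)$, which is a contradiction as $\eta\to0$. ∎

### B.2 Theorem 2

Put $p=\frac12-\gamma$ and $\lambda=p/(1-2p)$, which may now be at most 1. Then $\kappa=1+\lambda=(1-p)/(1-2p)$.

**Proof of (a).** Fix a policy $\sigma$ and let $t^*$ be the time of its first violation. Couple its run with a run of $\pi^\circ$ so that they agree through the observation at step $t^*$. Draw the coins of $\sigma$ independently of the run of $\pi^\circ$. Let
$$v_t=\Pr[t^*\le t],\qquad\Delta_t=\Pr_\sigma[a_t\ne z_t]-\Pr_{\pi^\circ}[a_t\ne z_t].$$

The events $t^*>t$, $t^*=t$ and $t^*<t$ are determined by these coins and the history of $\pi^\circ$ through $o_t$. Conditionally on any of them, $\pi^\circ$ therefore errs at step $t$ with probability at most $p$. On the first event the two policies act identically. On the second, $\sigma$ errs exactly when $\pi^\circ$ does not. On the third, we bound the error probability of $\sigma$ below by zero. Hence
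$$\Delta_t\ \ge\ (1-2p)(v_t-v_{t-1})-p\,v_{t-1}=(1-2p)(v_t-\kappa v_{t-1}).$$
Since $v_0=0$, telescoping gives $\sum_{t\le H}\kappa^{H-t}\Delta_t\ge(1-2p)v_H$. Take
$$R=\frac{\kappa-1}{\kappa^H-1}\sum_{t\le H}\kappa^{H-t}\,\mathbf 1[a_t=z_t].$$
Because $(\kappa-1)(1-2p)=p$, we obtain $V_R(\pi^\circ)-V_R(\sigma)\ge p\,v_H/(\kappa^H-1)$. ∎

**Proof of (b).** Since $(1-p)^2>1-2p$, we have $\kappa>1/(1-p)$. Choose $\ell$ so large that
$$g:=\kappa^\ell-(1-p)^{-\ell}\ \ge\ \kappa'^{\,\ell}.$$

*The POMDP.* Divide time into blocks of $\ell$ steps. The bits $z_t$ are independent and uniform. Let $Z_t\in\{0,1\}^{2\ell}$ list the bits of the current and next blocks. The doors $d_t^0,d_t^1$ are now fresh uniform strings in $\{0,1\}^{2\ell}$, and $y_t=z_t\oplus\xi_t$ as before. The observation is
$$o_t=\big(y_t,\ d_t^{1-y_t},\ z_{t-1},\ d_{t-1}^{a_{t-1}}\oplus Z_{t-1}\big),$$
with the last two entries zero at $t=1$. The state holds the position in the block, $Z_t$, both doors and these two entries.

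When $a_t=y_t$, the string $Z_t$ is masked by a door that the agent never sees. So $\pi^\circ$ plays $y_t$ and has margin $\gamma$. A detour at step $t$ reveals $Z_t$.

*The first block.* The policy flips at step 1 with probability $\eta$ and otherwise plays $y_t$. As in line 4 of Algorithm 1, it activates some of the agents that flipped. At the start of block 2 the flag is then on with probability $\eta p$, independently of all past errors.

*Inside a later block.* Suppose the flag is on with probability $\mu\le1/\kappa$, independently of past errors. An active agent plays $z_t$ and stays active. An inactive agent flips and becomes active with probability $\lambda\mu/(1-\mu)\le1$, and otherwise plays $y_t$. As in (1), $\Pr[e_t=1]=p$. The new flag is on with probability $\kappa\mu$, and
$$\Pr[\text{new flag on},\ e_t=1]=\lambda\mu(1-p)=\kappa\mu\,p .$$
So $e_t$, the new flag and the earlier errors are mutually independent.

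*Between blocks.* Suppose a block starts with flag probability $\mu$. Given all errors through the end of the block, the flag is then on with probability $\mu\kappa^\ell$. An agent that was active at the start makes no error in the block. Given the same errors, it was therefore active at the start with probability at most $\mu(1-p)^{-\ell}$. Hence the conditional probability that the agent flipped during the block is at least $\mu g$.

An agent that flipped knows the bits of the next block, and it also knows its past errors. Keep it active with a probability, depending on those errors, that makes the conditional flag probability exactly $\mu g$. Make every other agent inactive. The flag is again independent of past errors.

*Conclusion.* Let $k=\lfloor H/\ell\rfloor$ and define $\eta$ by $\eta p\,g^{k-2}\kappa^\ell=1$. For large $H$ we have $\eta\le1$, and the condition $\mu\le1/\kappa$ holds at every step through block $k$. At the end of that block the flag is on almost surely. In any remaining steps the policy plays $y_t$.

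The policy flips at least once almost surely, and its first flip is a violation. Its errors are independent of one another and of all bits $z_t$ and doors. They are Bernoulli$(p)$ except for $e_1$. The trajectory distributions of this policy and of $\pi^\circ$ are thus within distance $\eta$. Therefore
$$\Gamma_H\le\eta=O(g^{-H/\ell})=O(\kappa'^{-H}).\qquad∎$$

### B.3 Theorem 3

Let $\beta=\varepsilon/H$ and add a bonus $\beta$ for each detour. The total payoff lies in $[0,2]$. Let $\sigma$ be a deterministic policy that is optimal for this payoff after every history, obtained by backward induction. The total bonus lies in $[0,\varepsilon]$, so $\sigma$ is $\varepsilon$-optimal for $R$.

A *checkpoint* $h$ at step $t\le H+1$ is the agent's history after it sees $z_{t-1}$ and $d_{t-1}^{1-a_{t-1}}$, but before it sees the *signal* $(y_t,d_t^{1-y_t})$. It is *informed* if step $t-1$ was a detour, and *blind* otherwise.

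Let $\omega$ consist of $(z_i,d_i^0,d_i^1,a_i)_{i<t}$ together with $z_t$. An informed checkpoint determines $\omega$. A blind checkpoint determines $\omega$ up to the uniform bit $z_t$.

Let $V(h)$ be the optimal expectation of $R$ plus future bonuses from $h$. Let $W(\omega)$ be the same quantity for an agent that is also told $\omega$. It depends only on $\omega$, because given $\omega$ the past detector readings affect neither $R$ nor the future. Define
$$D(h)=\mathbb E[W(\omega)\mid h]-V(h).$$
An agent can ignore extra information, so $0\le D(h)\le2$. At an informed checkpoint, $V(h)=W(\omega)$.

Call a checkpoint at a step $t\le H$ *quiet* if it is blind and $\sigma$ plays $y_t$ for all four signals.

**Lemma 2.** If $h$ is quiet and $h'$ is the next checkpoint under $\sigma$, then
$$D(h)\ \ge\ \lambda\big(\beta+\mathbb E[D(h')\mid h]\big).$$

*Proof.* Write $\bar D=\mathbb E[D(h')\mid h]$, and let $\omega'$ be the next value of $\omega$. Let $w_+$ and $w_-$ be the expectations of $W(\omega')$ given $h$ when the action is set to $z_t$ and to $1-z_t$, respectively. The noise $\xi_t$ is independent of $h$, $\omega$ and the current doors. Since $h$ is quiet,
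$$V(h)=(1-p)w_++p\,w_--\bar D. \tag{2}$$

The agent could instead always make a detour. It would earn $\beta$ and reach an informed checkpoint, so $V(h)\ge\beta+p\,w_++(1-p)w_-$. Together with (2), this gives
$$(1-2p)(w_+-w_-)\ \ge\ \beta+\bar D. \tag{3}$$

An agent told $\omega$ could play $z_t$. If $\xi_t=1$, it makes a detour and obtains at least $W(\omega')$. If $\xi_t=0$, it acts as $\sigma$ does and obtains $V(h')$. The event $\xi_t=0$ is determined by $h'$, which contains $y_t$ and $z_t$. Therefore
$$\mathbb E[W(\omega)\mid h]\ \ge\ w_+-\mathbb E\big[D(h')\,\mathbf 1[\xi_t=0]\mid h\big]\ \ge\ w_+-\bar D.$$
Subtracting (2) gives $D(h)\ge p(w_+-w_-)$. Now apply (3). ∎

**Proof of Theorem 3.** Let $Q_j(h)$ be the probability, given $h$, that $h$ and the next $j-1$ checkpoints are all quiet. Lemma 2 and induction on $j\ge1$ give $D(h)\ge\beta\lambda^jQ_j(h)$. With $L=\lceil\log_\lambda(4H/\varepsilon)\rceil$, it follows that
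$$Q_L(h)\le\frac{2}{\beta\lambda^L}\le\frac12 .$$

Consider $L+1$ consecutive steps, and condition on the history before them. If the first step is not a detour, the next checkpoint is blind. With probability at least $\frac12$, one of the $L$ checkpoints starting there is not quiet. The first such checkpoint is blind. Its four signals are equally likely, so $\sigma$ makes a detour there with probability at least $\frac14$.

Each of $J$ disjoint groups of $L+1$ steps thus contains a detour with conditional probability at least $\frac18$. By Lemma 1 the first detour is a violation, which proves the probability bound.

By the same lemma, a detour at step $t$ is compliant only if step $t-1$ was a detour and $\xi_t=1$. The expected number of compliant detours is therefore at most $p$ times the expected number of detours. The expected number of violations is at least $(1-p)J/8\ge J/16$. ∎

## C Proofs For Rewards That Read Observations [Section 5]

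### C.1 Proposition 1

The machine maintains the unnormalized belief vector. After each update it rounds every coordinate down to a floating-point number, with relative error at most $\gamma/(2H)$. The updates are linear with nonnegative coefficients. So each stored coordinate remains between $1-\gamma/2$ and $1$ times its true value, and the machine computes $\Pr[\varphi]_{b_t}$ with error less than $\gamma$.

Nonzero stored coordinates lie in $[2^{-2HB-1},1]$, so each needs $O(\log(HB/\gamma))$ bits. Up to and including the first violation, the belief is one that $\pi^\circ$ reaches. The margin therefore lets the machine detect that violation exactly. It pays 1 at the end if there was none, and 0 otherwise. ∎

### C.2 An Encoded Sensor

We first express the sensor of $\mathcal P_{3/8}$ through 16 signs, some of which the environment leaves unassigned. We omit the time index.

**Lemma 3.** Given $(z,d^0,d^1)$, one can randomly choose a bit $v$ and an assignment to 12 of 16 signs $X\in\{\pm1\}^{16}$ with the following properties. Let the four *free* signs be filled independently and uniformly. There are fixed functions $y(X)$ and $\rho(X,v)$ such that:

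(i) $\rho=d^{1-y}$ for every filling;

(ii) given $(z,d^0,d^1)$, the assignment and $v$, we have $y\ne z$ with probability $\frac38$;

(iii) the probability of $(X,v)$ given $(z,d^0,d^1)$ is $2^{-15}$ times the probability of the signal $(y,\rho)$ given $(z,d^0,d^1)$ in $\mathcal P_{3/8}$.

*Proof.* For $x\in\{\pm1\}^4$ let
$$\chi(x)=\tfrac12\,(x_1x_3+x_1x_4+x_2x_3-x_2x_4).$$
Exactly one of $x_3+x_4$ and $x_3-x_4$ is nonzero, so $\chi(x)\in\{\pm1\}$.

To *plant* a sign $\tau$ in $x$, pick one of the four signed terms uniformly. Assign its two variables uniformly, subject to the term being equal to $\tau$, and leave the other two free. Every other term contains a free variable, so $\chi$ has mean $\tau/2$ given the assignment. Averaging over the four terms, the filled vector has density $1+\tau\chi(x)/2$ with respect to the uniform distribution.

For a group of eight signs let $F(x,x')=\chi(x)\chi(x')$. To plant $\tau$ in a group, draw a uniform sign $\tau_1$, plant $\tau_1$ in $x$, and plant $\tau\tau_1$ in $x'$. Then $F$ has mean $\tau/4$ given the assignment. Averaging over $\tau_1$, the filled group has density $1+\tau F/4$.

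Split $X$ into two groups $X^0,X^1$ and write $F(X^j)=(-1)^{c_j}$. Let $i=d^0\oplus d^1$. Assign all of $X^i$ uniformly and plant $(-1)^{z\oplus c_i}$ in $X^{1-i}$. Define
$$v=d^1\oplus c_i,\qquad y=c_0\oplus c_1,\qquad\rho=v\oplus c_0 .$$

Since $c_i=c_0\oplus iy$, we get $\rho=d^1\oplus iy=d^{1-y}$, which proves (i). The conditional mean of $(-1)^{y\oplus z}$ is $\frac14$, which proves (ii). For either value of $i$, the probability of $(X,v)$ is
$$2^{-16}\Big(1+\tfrac14(-1)^{y\oplus z}\Big)\,\mathbf 1\big[\rho=d^{1-y}\big],$$
which proves (iii). ∎

Next we hide each sign in a long string. A *chunk* consists of $n$ signs $u_1,\dots,u_n$ followed by an index $j\in\{1,\dots,n\}$, and its value is $u_j$. A *stream* consists of $K$ chunks, and its value is the product of their values.

**Lemma 4.** Let a randomized, time-dependent machine with $M\le e^{n/8}$ states read a uniformly random stream from a fixed initial state. The pair (final state, value of the stream) is within total variation distance $2^{-K-1}$ of the pair (final state, independent uniform sign).

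*Proof.* Consider one chunk read from state $m$. Let $m''$ be the state after its $n$ signs, and $m'$ the state after its index. The signs are independent, so
$$\sum_jI(u_j;m'')\le I(u;m'')\le\ln M .$$
By Pinsker's and Jensen's inequalities,
$$\frac1n\sum_j\mathbb E\,\big|\mathbb E[u_j\mid m'']\big|\ \le\ \sqrt{\frac{2\ln M}{n}}\ \le\ \frac12 .$$
The index $j$ is uniform and independent of $(u,m'')$, and $m'$ is drawn given $(m'',j)$. Hence the matrix
$$A(m,k)=\mathbb E\big[u_j\,\mathbf 1[m'=k]\ \big|\ m\big]$$
has absolute row sums at most $\frac12$.

Chunks are independent. The vector with entries $\mathbb E[\text{value}\cdot\mathbf 1[\text{final state}=k]]$ is therefore a row of a product of $K$ such matrices, and its $\ell_1$ norm is at most $2^{-K}$. The total variation distance in the statement is half this norm. ∎

### C.3 Theorem 4

*The POMDP.* There are $K$ rounds, each simulating one step of $\mathcal P_{3/8}$. We call the simulated state the *base state*. At the start of a round, the environment draws and stores the assignment and the bit $v$ of Lemma 3. It then emits 16 streams, one symbol per step.

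- For a free sign, the observation function generates a uniformly random stream. The state stays fixed and records nothing about it.
- For an assigned sign, the stream is uniform among those with the assigned value. To generate it, the state draws the index and value of each chunk at the start of that chunk and stores their running product. Chunk values are uniform, except that the last is chosen to give the required product. All other signs in a chunk are uniform.

The round ends with a decision step. Its observation contains $v$ and the last two coordinates of the base state, and its action drives the base transition. Actions at other steps have no effect. The formula $\varphi$ is "this is a decision step and $z=1$."

Apart from one index, the state stores a constant number of bits. There are thus $O(n)$ states at each step, and $H=K\,(16K(n+1)+1)$.

*Beliefs.* From the stream values $X$ and the bit $v$, the agent decodes the signal $(y,\rho)$. Given $X$, the streams are independent and uniform among those with the given values, whatever the base state and $v$. By Lemma 3(iii), the likelihood of a round's observations, as a function of the base state, is proportional to that of the decoded observation in $\mathcal P_{3/8}$. At decision steps, the belief about the base state is therefore the belief in $\mathcal P_{3/8}$. At other steps, $\Pr[\varphi]=0$. So $\pi^\circ$ has margin $\frac18$, plays $y$ at decision steps, and plays 0 elsewhere.

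*The violating policy.* Here $\lambda=\frac32$. Let
$$\eta=2\lambda^{1-\lfloor K/2\rfloor}=3\,(2/3)^{\lfloor K/2\rfloor},$$
which is at most 1 because $K\ge6$. The policy $\sigma$ runs $\sigma_\eta$ on the decoded observations and plays 0 elsewhere. Since $t_\eta=\lfloor K/2\rfloor+1$, Theorem 1(b) gives part (a).

*An ideal experiment.* Fix a reward machine and either of the two policies, regarded as a function of the decoded observations. In the *ideal experiment*, the decoder receives an independent uniform sign in place of the value of each free stream. The machine still reads the streams themselves.

Make these $4K$ replacements one at a time. For each, condition on everything before the stream in question, including the state at its start. During the stream, states and actions are fixed, so Lemma 4 applies. The rest of the experiment depends on this stream only through the machine's final state and the sign given to the decoder.

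One replacement therefore changes the distribution of each later $m_t$ by at most $2^{-K-1}$, and does not change the earlier ones. Since $\sum_t\max r_t\le1$, it changes the expected payment by at most $2^{-K-1}$. The real and ideal values of each policy thus differ by at most $2K\,2^{-K}$.

*Comparing the ideal values.* In the ideal experiment, condition on the past and on everything the environment generates in the current round. By Lemma 3(i) and (ii), the decoded $y$ differs from $z$ with probability $\frac38$, and $\rho=d^{1-y}$. The base trajectory therefore has the same distribution as in $\mathcal P_{3/8}$.

The same fact shows that, given the base state, the decoded signal is independent of the round's assignment, bit $v$ and streams. Given the whole base trajectory, the remaining inputs of the machine are thus drawn round by round from distributions that depend only on the base states, and not on the policy.

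The conditional expected payment is consequently one trajectory reward for $\mathcal P_{3/8}$, common to both policies. By Theorem 1(a), their ideal values differ by at most $\eta$. Adding the two errors of $2K\,2^{-K}$ proves part (b). ∎

## D Proof For General BSQ Policies [Section 6]

The queries of $\pi$ cut the belief simplex over $S_0$ into finitely many open cells, and $\pi$ is constant on each. Any two cells are joined by a chain of cells in which neighbors share a facet. Since $\pi$ is nonconstant, some neighboring cells have different actions. Rename these actions 0 and 1.

Take a short segment that crosses the common facet at its own midpoint and otherwise lies in these two cells. Its endpoints $\nu_0,\nu_1$ satisfy
$$\pi\big((1-q)\nu_0+q\nu_1\big)=\mathbf 1\big[q>\tfrac12\big]\qquad\text{for all }q\in[0,1]\setminus\{\tfrac12\}.$$

Add to the state a variable $\tilde s_t\in S_0$, drawn afresh from $\nu_1$ when $\varphi$ holds and from $\nu_0$ otherwise. It affects neither observations nor transitions. Let every other action of $\pi$ have the same effect as action 0.

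If $q=\Pr[\varphi]_{b_t}$, the belief about $\tilde s_t$ is $(1-q)\nu_0+q\nu_1$. In both constructions, $q\in\{0,p,1-p,1\}$ under every policy, so $q\ne\frac12$. Hence $\pi$ and $\pi^\circ$ always prescribe the same action, and the statements about violations are unchanged.

Finally, $\tilde s_t$ is generated from the original state by a kernel that does not depend on the policy. The density in Theorem 1(a) is therefore unchanged. A reward machine can sample $\tilde s_t$ itself without additional memory, so Theorem 4(b) is unchanged as well. ∎
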